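# Strong Generators for Coin-Flipping Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Sieradzki, Hodos, Yehuda and Schuster (2022) that a very small network, whose weights are drawn by a large enough generator, solves almost any classification problem by majority vote. Their proof places cones along the graph of a Lipschitz function and then applies the universal approximation theorem. Ours needs none of these. Rescaling the weights of a classifier does not change it, so a sum of tent functions can sample exactly from any list of classifiers, and a suitable list can be written down directly. The generator is explicit, and in dimension $d\ge2$ the width of the base network drops from $2d$ to $d+2$.

## 1. Introduction

How simple can a classifier be if it is allowed to be random? A randomized algorithm does not have to be right on every run. If it answers a query correctly with probability $\frac12+\delta$, then by Hoeffding's inequality the majority of $n$ independent runs fails with probability at most $e^{-2n\delta^2}$.

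For example, no single threshold recognizes the interval $(0,1)$. Yet a uniformly random choice among $\operatorname{sgn}(x)$, $\operatorname{sgn}(1-x)$ and the constant $-1$ labels every $x\notin\{0,1\}$ correctly with probability $\frac23$.

Sieradzki et al. (2022) call a random network that is amplified in this way a *Coin-Flipping Neural Network* (CFNN). Their main theorem (Theorem 4.1 and Appendix C of their paper) says that a random linear classifier can solve almost any classification problem on $\mathbb R$, and that a neural network can generate its weights. On $\mathbb R^d$, a two-layer network of width $2d$ replaces the linear classifier. In this work we prove that theorem with fewer tools, as summarized in Table 1.

*Table 1. The ingredients of the two proofs.*

| | Sieradzki et al. | This work |
|---|---|---|
| Construction | Cones on the graph of a Lipschitz function in $\mathbb R^{d+1}$ | A countable open cover in $\mathbb R^d$ |
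| Success probability | Integral over the graph, then restriction to a hyperplane | Geometric series |
| Generator | Universal approximation theorem | Sum of tent functions |
| Base width, $d\ge2$ | $2d$ | $d+2$ |

### 1.1. Related Work

**Coin-Flipping Networks.** The only earlier proof we know is that of Sieradzki et al., and we keep two of their ideas. The first is to use classifiers in pairs whose votes cancel wherever they are not both right (their Lemma 4.4). The second is to mix in a constant classifier, as they do for the ball (their Section 3).

**Votes of Half-Spaces.** Weighted majorities of thresholds are familiar from boosting; see, e.g., Alon et al. (2021). Smooth, rapidly decaying functions on $\mathbb R^d$ are integral combinations of half-space indicators (Kainen et al., 2010). Our proofs do not use these results.

**Generative Models.** Yang et al. (2022) approximate a discrete distribution by cutting the seed line into intervals of prescribed mass and applying a piecewise linear map. We cut the line in the same way. Their map loses a little probability while it travels from one target point to the next. Ours passes through the origin between targets, and the standard scale invariance of classifiers then makes the sampling exact.

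### 1.2. Our Contribution

In the original proof, the Lipschitz function supplies classifiers that vary continuously with the seed, so that a network can approximate their weights. We observe that, after rescaling, *any* sequence of classifiers can be traversed continuously. It therefore suffices to treat each small region of constant label separately. Section 3 gives the whole proof, in every dimension.

The two appendices are not needed for that proof. Appendix A shows that the qualifications we place on the seed and the generator cannot be dropped. Appendix B shows that linear classifiers suffice in $\mathbb R^d$ as well.

## 2. Coin-Flipping Neural Networks

Write $z_+=\max(z,0)$ and let $\operatorname{sgn}(0)=1$. For $d=1$ the *base network* is the linear classifier
$$h(x;\theta)=\operatorname{sgn}(wx-b),\qquad \theta=(w,b).$$
For $d\ge2$ it is the two-layer ReLU network of width $d+2\le 2d$,
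$$h(x;\theta)=\operatorname{sgn}\Big(\sum_{i=1}^{d+2}v_i\,(w_i\cdot x-b_i)_+\Big),\qquad \theta=(v_i,w_i,b_i)_{i=1}^{d+2}.$$
In both cases
$$h(x;\lambda\theta)=h(x;\theta)\qquad\text{for all }\lambda>0.\tag{1}$$

A *generator* $G$ maps a random seed $r\sim\zeta$ to a parameter $\theta$. The CFNN returns the majority of independent samples of $h(x;G(r))$.

Given a target $f:\mathbb R^d\to\{-1,1\}$, let $U$ be the open set of points that have a neighborhood on which $f$ is constant. Its complement is the boundary between the two classes. A classifier is *correct* at $x$ if it outputs $f(x)$.

## 3. CFNNs with Explicit Generators

**Theorem 3.1.** *Let $f:\mathbb R^d\to\{-1,1\}$ be any function and let $\zeta$ be a distribution on $\mathbb R$ without atoms. There are a generator $G$ and ReLU networks $G_n$, each with one hidden layer of at most $6n$ units, such that for $r\sim\zeta$:*

*(a) $\Pr[h(x;G(r))=f(x)]>\frac12$ for every $x\in U$.*

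*(b) $\Pr[G_n(r)\ne G(r)]\le2^{-n}$ for every $n\ge1$.*

*(c) If $C\subseteq U$ is compact and $n$ is large enough, the inequality in (a) holds throughout $C$ with $G_n$ in place of $G$. If $d=1$ and $f$ has finitely many discontinuities, one may take $C=U$.*

Parts (a) and (b) are the two assertions into which Sieradzki et al. divide their theorem: a suitable distribution of classifiers exists, and neural networks approximate it arbitrarily well. Part (c) says where the finite networks already have the strict advantage. Asking for one finite network that has it on all of $U$, for every $f$, would make the theorem false (Appendix A).

**The constraint on $f$.** Sieradzki et al. assume that $f=\operatorname{sgn}f'$ for a Lipschitz function $f'$, and they exclude the class boundary (their Appendix C.1). The set $U$ consists of all the remaining points. In particular, it contains every point where $f'\neq0$.

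**The constraint on $\zeta$.** They take any $\zeta$ of full support, and their sampler tosses an additional fair coin. Theorem 3.1 needs no coin. Section 3.1 covers their setting, including seeds with atoms and seeds in $\mathbb R^d$.

Informally, we assign two classifiers to each small region of constant label. Inside the region both are correct, and elsewhere they are never both wrong. The generator then gives equal probability to the two members of each pair. We begin with the pairs, assuming $U\ne\emptyset$, since otherwise there is nothing to prove.

**Lemma 3.2.** *There are open sets $V_1,V_2,\dots$ with union $U$, and parameters $\theta_1,\theta_2,\dots$, such that for each $j$ the classifiers $h(\cdot;\theta_{2j-1})$ and $h(\cdot;\theta_{2j})$ are both correct on $V_j$, and are not both wrong at any point of $U$.*

*Proof.* For $d=1$, let the $V_j$ be the connected components of $U$, repeated if there are only finitely many. On a component $(a,b)$ the function $f$ has a constant value $s$. Take the pair
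$$\operatorname{sgn}\big(s(x-a)\big),\qquad \operatorname{sgn}\big(s(b-x)\big),$$
where a classifier with an infinite endpoint means the constant $s$. Both output $s$ on $(a,b)$. Every other point of $U$ lies outside $[a,b]$, where the two disagree, so one of them is correct.

For $d\ge2$, put
$$q(z)=\sum_{i=1}^d(z_i)_++\Big(-\sum_{i=1}^dz_i\Big)_+=\max\Big\{\sum_{i=1}^d(z_i)_+,\ \sum_{i=1}^d(-z_i)_+\Big\}\ \ge\ \|z\|_\infty .$$
Given $t\in U$, let $s=f(t)$ and choose $\rho>0$ so small that $f(x)=s$ whenever $q(x-t)\le\rho$. Take the pair
$$s,\qquad \operatorname{sgn}\big(s(\rho-q(x-t))\big).$$
Both are base networks, because $q$ uses $d+1$ hidden units and a constant uses one. Where $q(x-t)\le\rho$ the first is correct, and elsewhere the two disagree. Both are correct on the open neighborhood $\{x:q(x-t)<\rho\}\subseteq U$ of $t$. Since $\mathbb R^d$ has a countable base, countably many of these neighborhoods cover $U$. ∎

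*Proof of Theorem 3.1.* Since $\zeta$ has no atoms, we can choose $-\infty=c_0<c_1<c_2<\cdots$ so that the intervals $J_k=(c_{k-1},c_k)$ satisfy
$$\zeta(J_{2j-1})=\zeta(J_{2j})=2^{-j-1}\qquad(j\ge1).$$
These masses add up to $1$. Let $\tau_k(r)$ be the distance from $r$ to $\mathbb R\setminus J_k$, which is positive on $J_k$ and zero elsewhere. It uses at most three ReLU units: $\tau_1(r)=(c_1-r)_+$, and for $k\ge2$,
$$\tau_k(r)=(r-c_{k-1})_+-(2r-c_{k-1}-c_k)_++(r-c_k)_+ .$$
Define
$$G(r)=\sum_{k=1}^{\infty}\tau_k(r)\,\theta_k,\qquad G_n(r)=\sum_{k=1}^{2n}\tau_k(r)\,\theta_k.\tag{2}$$

For $r\in J_k$, the vector $G(r)$ is a positive multiple of $\theta_k$, so $h(\cdot;G(r))=h(\cdot;\theta_k)$ by (1). At a point $x\in V_m$, every pair has a correct member and the $m$-th pair has two. Hence
$$\Pr[h(x;G(r))=f(x)]\ \ge\ \sum_{j\ge1}2^{-j-1}+2^{-m-1}\ =\ \tfrac12+2^{-m-1}.\tag{3}$$
This proves (a). The maps $G_n$ and $G$ agree outside $\bigcup_{k>2n}J_k$, a set of mass $2^{-n}$, which proves (b). In either case of (c), $C\subseteq V_1\cup\dots\cup V_m$ for some $m$, and by (3) and (b) any $n\ge m+2$ works. ∎

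If $\zeta$ has full support, then $c_k\to\infty$. The generator $G$ is then continuous. It is itself a ReLU network with countably many units, of which only finitely many are active on any bounded set of seeds.

The proof also shows that the amplified network with generator $G_n$ is correct on $V_1\cup\dots\cup V_{n-2}$, in the limit of many samples. Its accuracy therefore tends to $1$ under every input distribution that gives no mass to the class boundary.

### 3.1. Other Sources of Randomness

**Seeds with atoms.** Let $\zeta$ be any distribution of full support on $\mathbb R$, and let $\varepsilon\in\{0,1\}$ be an independent fair coin. Choose increasing cut points $c_j\to\infty$ that avoid the countably many atoms and satisfy $\zeta((c_j,\infty))\le2^{-j}$. The masses $p_j=\zeta(J_j)$ are positive and add up to $1$. Let the coin select one of two generators:
$$G(r,\varepsilon)=\sum_{j\ge1}\tau_j(r)\,\theta_{2j-\varepsilon}.$$
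The bound in (3) becomes $\frac12+\frac{p_m}2$. Truncating after $n$ terms changes the output with probability at most $2^{-n}$. Parts (a)–(c) follow as before.

**Seeds in $\mathbb R^d$.** We use a linear projection of the seed, which the first layer can absorb. With a coin and full support, take the first coordinate. Without a coin, suppose that $\zeta$ has no atoms. Two independent seeds $r,r'$ then differ almost surely, so Fubini's theorem gives $\Pr[a\cdot r=a\cdot r']=0$ for almost every $a\in\mathbb R^d$. For such an $a$, the seed $a\cdot r$ has no atoms and Theorem 3.1 applies.

## 4. Conclusion

The strong-generator theorem follows from a countable cover, scale invariance and a geometric series. Like the original, it is a statement about expressive power. The advantage in (3) can be very small, and the number of samples needed for amplification correspondingly large. It would be interesting to know which problems admit both a small generator and a large advantage.

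## Appendix A. Limits on the Statement of Theorem 3.1

Both examples have $d=1$ and satisfy the hypotheses of Sieradzki et al. on $f$ and $\zeta$.

**A seed with atoms may need the coin.** Let $f(x)=\operatorname{sgn}(|x|-1)$ and $\zeta=\frac23\delta_0+\frac13\mathcal N(0,1)$. Without a coin, a success probability above $\frac12$ at $x$ forces $h(x;G(0))=f(x)$. This cannot hold at all of $-2$, $0$ and $2$, because a linear classifier is monotone.

**One finite network may not suffice.** The strict inequality on all of $U$ need not survive approximation of the generator.

**Proposition A.1.** *Let $f(x)=\operatorname{sgn}(\sin x)$ and $\zeta=\mathcal N(0,1)$. No finite feedforward network $G$ with ReLU, threshold, sigmoid or tanh activations satisfies $\Pr[h(x;G(r))=f(x)]>\frac12$ for all $x\notin\pi\mathbb Z$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Both $\exp$ and $\Phi$ are Pfaffian functions on $\mathbb R$, so the structure $(\mathbb R,+,\cdot,<,\exp,\Phi)$ is o-minimal (Wilkie, 1999). That is, every definable subset of $\mathbb R$ is a finite union of points and intervals. Moreover, in a definable family of such sets the number of components is bounded (van den Dries, 1998, Chapter 3).

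The sets $S_x=\{r:h(x;G(r))=1\}$ form a definable family. They thus have boundedly many components, whose endpoints are definable functions of $x$. Hence $p(x)=\zeta(S_x)$, a sum of boundedly many differences of values of $\Phi$, is definable. It follows that $\{x:p(x)>\frac12\}$ has finitely many components. It therefore cannot contain $\{\sin x>0\}$ while avoiding $\{\sin x<0\}$. ∎

The same argument applies with a coin, since the average of two definable functions is definable.

## Appendix B. Linear Classifiers in $d$ Dimensions

Sieradzki et al. use two layers in $\mathbb R^d$ because their cone argument does not carry over to hyperplanes (their Appendix C). The covering argument does carry over, once each pair is replaced by a random half-space whose mean vote is a compactly supported bump.

Such bumps are known to exist (Kainen et al., 2010). Radial bumps for ReLU networks in odd dimensions are studied by Ongie et al. (2020) and Wojtowytsch (2022). We also pass to an odd dimension, where a direct computation is available.

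**Theorem B.1.** *For every $f:\mathbb R^d\to\{-1,1\}$ there is a random linear classifier $H$ such that $\Pr[H(x)=f(x)]$ exceeds $\frac12$ for $x\in U$ and equals $\frac12$ for $x\notin U$.*

*Proof.* If $U$ is empty, use a uniformly random constant. Otherwise, put
$$\psi(v)=v^{d+1}(1-v)_+^{d+2},\qquad Q(y)=|y|\,\psi^{(d+1)}(y^2).$$
The function $Q$ is continuous, piecewise polynomial, not identically zero, and supported in $[-1,1]$. Therefore $\int Q'(b)\operatorname{sgn}(y-b)\,db=2Q(y)$.

Draw $b$ with density $|Q'|/\|Q'\|_1$. Independently, let $u$ consist of the first $d$ coordinates of a uniform point in the unit ball of $\mathbb R^{2d+1}$. Define
$$H_0(x)=\operatorname{sgn}\big(Q'(b)\,(u\cdot x-b)\big).$$
For each $x$ the argument of the sign is almost surely nonzero, and $\mathbb E H_0(x)=2\,\mathbb EQ(u\cdot x)/\|Q'\|_1$.

Let $R=\|x\|_2>0$. By rotation invariance, $u\cdot x$ has density $\kappa R^{-2d-1}(R^2-y^2)_+^d$, where $\kappa>0$ depends only on $d$. Substitute $v=y^2$ and apply Taylor's formula, using $\psi(0)=\dots=\psi^{(d)}(0)=0$:
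$$\mathbb EQ(u\cdot x)=\frac{\kappa}{R^{2d+1}}\int_0^{R^2}\psi^{(d+1)}(v)\,(R^2-v)^d\,dv=\frac{\kappa\,d!\,\psi(R^2)}{R^{2d+1}}=\kappa\,d!\,R\,(1-R^2)_+^{d+2}.$$
Also $Q(0)=0$. So $\mathbb EH_0(x)$ is positive for $0<\|x\|_2<1$ and zero for all other $x$.

Every point of $U$ is an off-center point of an open ball on which $f$ is constant. Hence $U$ is covered by countably many punctured balls $\{0<\|x-t_j\|_2<\rho_j\}\subseteq U$, on each of which $f$ has a constant value $s_j$. Choose $j\ge1$ with probability $2^{-j}$ and set
$$H(x)=\operatorname{sgn}\Big(s_j\,Q'(b)\,\big(u\cdot(x-t_j)/\rho_j-b\big)\Big).$$
Then
$$f(x)\,\mathbb EH(x)=\sum_{j\ge1}2^{-j}f(x)\,s_j\;\mathbb EH_0\Big(\frac{x-t_j}{\rho_j}\Big).$$
The $j$-th term is positive on the $j$-th punctured ball and zero elsewhere. The sum is therefore positive on $U$ and zero outside $U$. The claim follows from $\Pr[H(x)=f(x)]=\frac12\big(1+f(x)\,\mathbb EH(x)\big)$. ∎

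Taking $f(x)=\operatorname{sgn}(\|x\|_2-R)$ recovers the existence statement for the ball in Sieradzki et al. (their Theorem 3.1). Taking $f(x,y)=\operatorname{sgn}(g(x)-y)$ recovers their separation theorem (their Theorem 4.3), now with hyperplanes in every dimension and for every continuous $g$.
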